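\documentclass[preprint,authoryear,3p,fleqn]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\inner}[2]{\langle #1,#2\rangle_{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{On improving a reversible Markov chain for all functions at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Markov chain Monte Carlo, one chain is called uniformly better than another if its asymptotic variance is never larger, and is smaller for at least one function. We ask when a finite reversible chain can be replaced by a single chain whose asymptotic variance is smaller for every nonconstant function. This is possible if and only if the graph of the chain has no bipartite branch, a generalization of a leaf. The best gain common to all functions, among chains within distance $\varepsilon$, then has exact order $\varepsilon$, $\varepsilon^2$ or $\varepsilon^4$, and the graph decides which. For an arbitrary reversible chain we also find all functions that no uniformly better chain improves. The proof constructs an antisymmetric perturbation whose whole kernel can be improved by opening new transitions.
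\end{abstract}

\end{frontmatter}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an expectation by a time average. Let $V$ be a finite set of $n\ge2$ states and $\pi$ a positive probability distribution on $V$. If $X_0,X_1,\dotsc$ is an irreducible chain with transition matrix $P$ and invariant distribution $\pi$, the error in estimating $\pi(f)=\sum_i\pi_if(i)$ is measured by the asymptotic variance
\[
\nu(f,P)=\lim_{N\to\infty}N\,\mathbb{E}\Big[\frac1N\sum_{k=0}^{N-1}f(X_k)-\pi(f)\Big]^2 .
\]

There are two traditions in the comparison of chains by this criterion. One optimizes a single number, such as the worst case over $f$ \citep{FHY} or the average case \citep{CCHP}. The other looks for a uniformly better chain, which does at least as well for all $f$ and strictly better for some $f$. For a reversible $P$, \citet{Peskun} obtained one by moving probability off the diagonal; see \citet{NR} for the resulting order on reversible chains. \citet{SGS} and \citet{CH} obtained one by an antisymmetric perturbation along the cycles of the graph of $P$. These methods were developed further by \citet{Bierkens} and \citet{HM}, while \citet{Neal} improved reversible chains by enlarging the state space. Finally, \citet{WC} proved the conjecture of \citet{CH} that a chain on a tree, with at most one nonzero diagonal entry, has no uniformly better chain.

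It is thus known when \emph{some} function can be improved at no cost to the others. However, a run that has to serve all functions can be shortened only if \emph{every} function is improved. When is that possible on the same state space? When it is not, which functions are responsible? The constructions above do not settle this. If $P$ has zero diagonal, Peskun's method does not apply. If moreover $n$ is even, every antisymmetric perturbation leaves the variance of some nonconstant function unchanged, because an antisymmetric matrix has even rank.

One obstruction is visible in the proof of \citet{WC}. A leaf without a loop already has the least possible commute time with its neighbor, so $P$ is optimal for the corresponding function. We show that any bipartite piece attached at one vertex behaves like a leaf, and that there is no other obstruction (Theorem~\ref{T1}). In particular, if each function can be improved separately, then all can be improved by one chain. We then determine the order of the best common gain under a perturbation of size $\varepsilon$, which is $\varepsilon$, $\varepsilon^2$ or $\varepsilon^4$ (Theorem~\ref{T2}). For a general reversible chain, we describe the functions that no uniformly better chain improves (Theorem~\ref{T3}).

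Section~2 fixes the notation and recalls the comparison formula of \citet{SGS}. Section~3 contains the results and their proofs, and Section~4 concludes.

\section{Preliminaries}

All transition matrices are irreducible and have invariant distribution $\pi$. The matrix $P$ is fixed and reversible, while a competitor $P'$ need not be reversible. Constants may depend on $P$.

The graph $G$ of $P$ has vertex set $V$ and an edge $ij$ whenever $p_{ij}>0$. It has a loop at each vertex of $\Lambda=\{i:p_{ii}>0\}$. We write $G^+$ for the graph obtained from $G$ by joining every two vertices of $\Lambda$. A \emph{non-edge} of a graph is a pair $(i,j)$, possibly with $i=j$, that is not an edge.

Loops are ignored when we speak of cycles, connectivity and bipartiteness. A \emph{block} is a bridge or a maximal $2$-connected subgraph, and an \emph{end-block} is a block with exactly one cut vertex. The two color classes of a connected bipartite graph are its \emph{sides}. We use the following standard facts \citep[Chapter~3]{Diestel}. The blocks of a connected graph are arranged in a tree. In a $2$-connected graph, any two vertices, and any two edges, lie on a common cycle. Such a graph can be built from any of its cycles by adding ears, that is, paths that meet the current graph exactly in their two distinct ends, and all intermediate graphs are $2$-connected.

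\begin{definition}
Let $K$ be a connected graph.
\begin{enumerate}[1.]
\item A \emph{bipartite branch} of $K$ is a pair $(x,D)$, where $D$ is the vertex set of a component of $K-x$, no vertex of $D$ has a loop, and $D\cup\{x\}$ induces a bipartite graph. We allow $K-x$ to be connected.
\item An \emph{alternating set} of $K$ is a nonempty set $J$ of vertices, spanning no edge and no loop, such that every cycle that meets $J$ alternates between $J$ and its complement.
\end{enumerate}
\end{definition}

A \emph{circulation} on $K$ is an antisymmetric matrix $A$ that vanishes on the non-edges and satisfies $A\one=0$. The circulations are spanned by the unit circulations around cycles. The unit circulation $\Gamma$ around $v_0,v_1,\dotsc,v_{\ell-1}$ acts by
\begin{equation}\label{cycle}
(\Gamma u)(v_k)=u(v_{k+1})-u(v_{k-1}),
\end{equation}
with indices modulo $\ell$, and $\Gamma u$ vanishes off the cycle. Matrices indexed by a subset of $V$ are extended by zero. We write $|u|$ for the Euclidean norm and
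\[
[u]_K^2=\min_{c\in\mathbb{R}}\sum_{i\in K}(u_i-c)^2 .
\]
Inequalities between symmetric matrices refer to the positive semidefinite order.

Let $\cN=\{f:\pi(f)=0\}$, and let $\Pi$ be the matrix with all rows equal to $\pi$. For $f\in\cN$ put $Zf=(I-P+\Pi)^{-1}f$. This is the solution $g\in\cN$ of $(I-P)g=f$. Let $T_x^+$ be the first return time to $x$.

\begin{lem}\label{var}
For every $P'$, every $f\in\cN$ and every state $x$,
\[
\nu(f,P')=2\inner{(I-P'+\Pi)^{-1}f}{f}-\inner{f}{f}
=\pi_x\,\mathbb{E}_x\Big[\sum_{0\le k<T_x^+}f(X_k)\Big]^2,
\]
where the chain is run with $P'$. The sum in brackets has mean zero.
\end{lem}

\begin{proof}
See Theorem~4.8 of \citet{Ios} and Sections~I.14--I.16 of \citet{Chung}.
\end{proof}

\begin{definition}
We write $P'\succeq P$ if $\nu(f,P')\le\nu(f,P)$ for all $f$. The \emph{common gain} $\gamma(\varepsilon)$ is the supremum of the numbers $c\ge0$ for which some $P'$ with $\max_{i,j}|p'_{ij}-p_{ij}|\le\varepsilon$ satisfies
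\[
\nu(f,P')\le\nu(f,P)-c\inner{f}{f}\qquad\text{for all }f\in\cN .
\]
\end{definition}

Put $Q=\diag(\pi)P$. Every competitor can be written uniquely as
\begin{equation}\label{dec}
\diag(\pi)P'=Q+B+A,\qquad B^T=B,\quad A^T=-A,\quad B\one=A\one=0 .
\end{equation}
Conversely, such $A$ and $B$ define a competitor whenever $Q+B+A$ is entrywise nonnegative and is positive on the edges of $G$. Define
\[
L=\diag(\pi)(I-P+\Pi),\qquad S=L-B,\qquad H=A^TS^{-1}A-B .
\]
The criterion in part~1 of the next lemma is due to \citet[Proposition~1]{SGS}. We include the computation because we need slightly more from it.

\begin{lem}\label{comp}
The matrices $L$ and $S$ are positive definite. For $f\in\cN$ and $g=Zf$ the following hold.
\begin{enumerate}[1.]
\item $P'\succeq P$ if and only if $H\ge0$. In that case, $\nu(f,P')=\nu(f,P)$ if and only if $Hg=0$.
\item If $0\le H\le L$, then $g^THg\le\nu(f,P)-\nu(f,P')\le2g^THg$.
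\item $u^THu\ge\frac12|Au|^2-u^TBu$ for every $u$.
\end{enumerate}
\end{lem}

\begin{proof}
We have
\[
u^TSu=\tfrac12\sum_{i,j}\pi_ip'_{ij}(u_i-u_j)^2+\pi(u)^2\le2\operatorname{Var}_\pi(u)+\pi(u)^2\le 2|u|^2 .
\]
Hence $0<S\le2I$, which gives part~3. Taking $P'=P$ gives $L>0$.

The symmetric part of $(S-A)^{-1}$ is $(S-A)^{-1}S(S+A)^{-1}$, whose inverse is $S+A^TS^{-1}A=L+H$. Since $\diag(\pi)f=Lg$, Lemma~\ref{var} gives $\nu(f,P)-\nu(f,P')=2g^T\Delta g$, where
\[
\Delta=L-L(L+H)^{-1}L=L^{1/2}h(I+h)^{-1}L^{1/2},\qquad h=L^{-1/2}HL^{-1/2}.
\]
Here $I+h>0$. The matrices $\Delta$ and $H$ have the same kernel, which contains $\one$, and $g$ ranges over $\cN$. Parts~1 and~2 follow by diagonalizing $h$.
\end{proof}

If $P'-P=O(\varepsilon)$ and $\varepsilon$ is small, then $A$, $B$ and $H$ are $O(\varepsilon)$, the matrix $S^{-1}$ is bounded, and $H\le L$. So, up to constant factors, $\gamma(\varepsilon)$ is the supremum of the $c\ge0$ such that some competitor within distance $\varepsilon$ satisfies
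\begin{equation}\label{gain}
u^THu\ge c\,[u]_G^2\qquad\text{for all }u .
\end{equation}

\section{Main results}

We begin with the obstruction. For a leaf, the next lemma is the observation on commute times from which \citet{WC} start.

\begin{lem}\label{branch}
Let $(x,D)$ be a bipartite branch of $G$, let $O_D$ be the side of $D\cup\{x\}$ not containing $x$, and put $f_D=(I-P)\one_{O_D}$. Then $f_D$ is a nonzero element of $\cN$, and $\nu(f_D,P')\ge\nu(f_D,P)$ for every $P'$.
\end{lem}

\begin{proof}
Let $q=\sum_{j\in O_D}p_{xj}$. The function $f_D$ equals $1$ on $O_D$, $-1$ on $D\setminus O_D$, $-q$ at $x$, and $0$ elsewhere. Under any $P'$, its sum over an excursion from $x$ is $\xi-q$, where $\xi$ is integer valued and has mean $q$. Since $\xi^2\ge\xi$, Lemma~\ref{var} gives $\nu(f_D,P')\ge\pi_xq(1-q)$. Under $P$, an excursion either avoids $D$, or alternates between $O_D$ and $D\setminus O_D$, starting and ending in $O_D$. Thus $\xi\in\{0,1\}$, and equality holds.
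\end{proof}

We turn to the construction of better chains. By Lemma~\ref{comp}, a small circulation $A$ improves every $f$ with $Zf\notin\ker A$. We want to treat $\ker A$ by a symmetric perturbation $B$, which cannot be negative on the non-edges. The following cone is the dual obstruction to doing so. A related dual certificate, for one function and reversible competitors, is used by \citet{XW}.

\begin{definition}
For a circulation $A$ on a graph $K$, let $\cY(K,A)$ be the set of symmetric matrices $Y$, indexed by the vertices of $K$, such that
\begin{enumerate}[(a)]
\item all entries of $Y$ are nonnegative, and $Y$ vanishes on the edges and loops of $K$;
\item $AY=0$;
\item $z^TYz\ge0$ whenever $z^T\one=0$.
\end{enumerate}
We call $A$ \emph{effective} if $\cY(K,A)=\{0\}$.
\end{definition}

\begin{lem}\label{dual}
If $A$ is effective on $K$, there are $c>0$ and a symmetric matrix $B$, with $B\one=0$ and $B_{ij}>0$ on every non-edge of $K$, such that
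\[
\tfrac12|Au|^2-u^TBu\ge c\,[u]_K^2\qquad\text{for all }u .
\]
\end{lem}

\begin{proof}
Let $W=\ker A\cap\one^\perp$. We claim that some symmetric $B$ with $B\one=0$ is positive on the non-edges and negative definite on $W$. Suppose not. The linear map that sends $B$ to its entries on the non-edges, together with the form $-B|_W$, then has an image that misses an open convex cone. By separation there is a pair $(Y,M)\ne(0,0)$ of symmetric matrices with the following properties. The matrix $Y$ satisfies (a), the matrix $M$ is positive semidefinite with range in $W$, and $\tr((Y-M)B)=0$ for all symmetric $B$ with $B\one=0$.

The last property means that $Y=M+y\one^T+\one y^T$ for some vector $y$. Hence $Y$ satisfies (c), and $AY=(Ay)\one^T$. The diagonal of $AY$ is zero, because $A$ is supported on edges and $Y$ on non-edges. Thus $Ay=0$ and $Y$ satisfies (b). It follows that $Y=0$. Then the form $M$ vanishes on $\one^\perp$, so $M=0$, a contradiction.

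On the unit sphere of $\one^\perp$, the form $B$ is negative in a neighborhood of $W$, and $|Au|$ is bounded away from zero outside that neighborhood. A small positive multiple of $B$ therefore satisfies the lemma.
\end{proof}

\begin{lem}\label{basic}
Let $K$ be connected.
\begin{enumerate}[1.]
\item The effective circulations form an open subset of the circulations on $K$.
\item A matrix in $\cY(K,A)$ with zero diagonal is zero.
\item Let $A=\sum_\beta A_\beta$, where $A_\beta$ is a circulation on the block $\beta$. If $Y\in\cY(K,A)$, then the restriction of $Y$ to $\beta$ lies in $\cY(\beta,A_\beta)$.
\end{enumerate}
\end{lem}

\begin{proof}
If $A_k\to A$ and $Y_k\in\cY(K,A_k)$ has norm one, any limit point of $Y_k$ is a nonzero element of $\cY(K,A)$. This proves part~1. Part~2 follows from $0\le2Y_{ij}\le Y_{ii}+Y_{jj}$. For part~3, the vector $A_\beta v$ is supported on $\beta$ and has sum zero. Such vectors, one for each block, can add up to zero only if all vanish, as one sees by removing end-blocks in turn. So $Av=0$ implies $A_\beta v=0$ for every $\beta$.
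\end{proof}

The next lemma adapts the $st$-numbering of \citet{LEC}.

\begin{lem}\label{ear}
Let $K$ be $2$-connected and let $s\ne t$ be vertices. Suppose that $s$ and $t$ are adjacent, or that $K$ is bipartite with $s$ and $t$ on opposite sides. Then there are a circulation $A$ on $K$ and a vector $w$ such that $(Aw)_i>0$ for all $i\notin\{s,t\}$. Consequently, for entrywise nonnegative $v$,
\begin{equation}\label{root}
Av=0\ \text{ and }\ v_s=v_t=0\quad\Longrightarrow\quad v=0 .
\end{equation}
If $s$ and $t$ are adjacent, we may also require $A_{si}>0$ for every neighbor $i\notin\{s,t\}$ of $s$.
\end{lem}

\begin{proof}
Start with the unit circulation around a cycle $s=v_0,\dotsc,v_{\ell-1}$ through $t$. In the adjacent case choose the cycle so that $t=v_{\ell-1}$, and put $w(v_k)=k$. In the other case $\ell$ is even and $t=v_r$ with $r$ odd. The conditions $w(v_{k-1})<w(v_{k+1})$ then form two cyclic chains of inequalities. Omitting $k=0$ and $k=r$ breaks both chains, so the remaining conditions have a solution. By \eqref{cycle}, the required inequalities hold on the cycle.

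Now add ears one at a time. Before each step, perturb $w$ slightly so that its values are distinct. If the ear has ends $a,b$ with $w_a<w_b$, extend $w$ so that it increases strictly along the ear. Add a small positive multiple of the unit circulation that follows the ear from $a$ to $b$ and returns through the old graph. The old strict inequalities persist, and the new ones hold by \eqref{cycle}. In the adjacent case $s$ remains the unique minimizer of $w$. Hence each new edge at $s$ receives positive flow out of $s$, and later steps can be taken small enough to keep these signs.

Finally, if $v$ is as in \eqref{root}, then $0=-w^TAv=\sum_{i\ne s,t}v_i(Aw)_i$, so $v=0$.
\end{proof}

For this circulation, a matrix $Y\in\cY(K,A)$ satisfies
\begin{equation}\label{tworoot}
Y_{ss}=Y_{st}=Y_{tt}=0\quad\Longrightarrow\quad Y=0 .
\end{equation}
Indeed, \eqref{root} shows that columns $s$ and $t$ vanish. By symmetry every column then vanishes at $s$ and $t$, and \eqref{root} applies again.

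The following lemma is the main step.

\begin{lem}\label{key}
Every $2$-connected loopless graph $K$ with an odd cycle has an effective circulation.
\end{lem}

\begin{proof}
We use induction on the number of edges. Build $K$ by ears from an odd cycle. If $K$ has no vertex of degree two, the last ear is a single edge. The graph without that edge has an effective circulation by induction, and this circulation is effective on $K$. So let $p$ be a vertex with exactly two neighbors $s$ and $t$. If $A$ is a circulation with $A_{sp}\ne0$, row $p$ of $AY=0$ says that rows $s$ and $t$ of $Y$ are equal.

\medskip\noindent\emph{Case 1: $s$ and $t$ are adjacent.}
This includes the triangle. Take $A$ from Lemma~\ref{ear}. Since $(Aw)_p>0$, we have $A_{sp}\ne0$. Every $Y\in\cY(K,A)$ therefore has $Y_{ss}=Y_{tt}=Y_{st}=0$, and \eqref{tworoot} gives $Y=0$.

\medskip
From now on $s$ and $t$ are not adjacent. Let $D_1,\dotsc,D_k$ be the components of $K-\{s,p,t\}$. Let $K_l$ be the graph induced by $D_l\cup\{s,t\}$, with $s$ and $t$ identified to one vertex $r$ and parallel edges merged. By $2$-connectivity, $D_l$ contains a neighbor of $s$ and a neighbor of $t$. Also, if one vertex of $D_l$ is deleted, each remaining vertex of $D_l$ is still joined to $\{s,t\}$ through $D_l$. These two facts show that $K_l$, and the graphs $K'$ and $F+st$ below, have no cut vertex.

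\medskip\noindent\emph{Case 2: no $K_l$ is bipartite.}
Let $K^\circ$ be the union of the $K_l$, glued at $r$. By induction and parts~2 and~3 of Lemma~\ref{basic}, it has an effective circulation. Define a linear map $\rho$ from circulations on $K$ to circulations on $K^\circ$ by deleting $p$, adding rows $s$ and $t$, and adding columns $s$ and $t$. The map is onto: assign the flow on each edge $ru$ to an edge $su$ or $tu$ of $K$, and restore the balance at $s$ and $t$ through the path $s,p,t$. Thus the set of $A$ with $\rho A$ effective is nonempty and open. Since $p$ lies on a cycle, this set contains an $A$ with $A_{sp}\ne0$.

Let $Y\in\cY(K,A)$. Its rows $s$ and $t$ are equal. Delete rows and columns $p$ and $t$, rename $s$ as $r$, and call the result $Y^\circ$. Conditions (a) and (c) are inherited. The rows of $(\rho A)Y^\circ$ other than $r$ vanish because $AY=0$, and row $r$ vanishes because each column has sum zero. Hence $Y^\circ=0$, and $Y$ vanishes outside row and column $p$. Row $s$ of $AY=0$ now gives $A_{sp}Y_{pj}=0$, first for $j\ne p$ and then for $j=p$. Thus $Y=0$.

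\medskip\noindent\emph{Case 3: some $K_l$, say $K_1$, is bipartite.}
Put $D=D_1\cup\{p\}$. The graph $F$ induced by $D\cup\{s,t\}$ is bipartite, with $s$ and $t$ on the same side. The graph $K'=K-D_1$ is not bipartite, since a two-coloring of it would give $s$ and $t$ the same color and would extend to $K$. In particular $k\ge2$, and $K'$ is $2$-connected. By induction it has an effective circulation $A'$. By openness and scaling we may assume $A'_{sp}=A'_{pt}=1$.

We replace the unit flow along $s,p,t$ by a unit flow through $F$. Apply Lemma~\ref{ear} to $F+st$, scale the circulation, and delete its entries on $st$. This gives an antisymmetric matrix $\Phi$, supported on the edges of $F$, and a vector $w$ with
\[
\Phi\one=e_s-e_t,\qquad \Phi_{si}\ge0\ \text{ for all }i,\qquad(\Phi w)_i>0\ \text{ for }i\in D,
\]
where $e_i$ is the $i$th unit vector. Let $A''$ be $A'$ with row and column $p$ set to zero. Then $A=A''+\Phi$ is a circulation on $K$.

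Suppose $Av=0$, so that $\Phi v$ vanishes on $D$. If $U$ and $U'$ are the two sides of $F$, in either order, then
\[
\sum_{i\in U}(\Phi v)_i=-\sum_{j\in U'}v_j(\Phi\one)_j .
\]
The two orders give $v_s=v_t$ and $(\Phi v)_t=-(\Phi v)_s$. Define a map $T$ from vectors on $K$ to vectors on $K'$ by
\[
(Tv)_i=v_i\quad(i\notin D),\qquad(Tv)_p=\sum_i\Phi_{si}v_i .
\]
Its matrix has nonnegative entries and $T\one=\one$. The two identities just obtained show that $T$ maps $\ker A$ into $\ker A'$.

Let $Y\in\cY(K,A)$ and $Y'=TYT^T$. Then $Y'$ is symmetric, has nonnegative entries, and satisfies (b) for $A'$ and (c). Moreover $Y'_{ps}=\sum_i\Phi_{si}Y_{is}=0$, and $Y'_{pt}=Y'_{ps}$ because columns $s$ and $t$ of $Y$ are equal. On the other edges of $K'$ it agrees with $Y$. So $Y'\in\cY(K',A')=\{0\}$, and $Y_{ij}=0$ for all $i,j\notin D$.

Now let $v\in\ker A$ be entrywise nonnegative and vanish outside $D$. Then $A''v=0$, so $\Phi v=0$. Hence $\sum_{i\in D}v_i(\Phi w)_i=0$, and $v=0$. Applied to the columns of $Y$ outside $D$, this shows that they vanish. By symmetry the remaining columns vanish outside $D$, so they vanish too.
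\end{proof}

\begin{lem}\label{alt}
A connected graph $K$, possibly with loops, has an effective circulation if and only if it has no alternating set.
\end{lem}

\begin{proof}
If $J$ is alternating, then by \eqref{cycle} every circulation $A$ annihilates $\one_J$, and $\one_J\one_J^T\in\cY(K,A)$.

Suppose there is no alternating set. In this proof, a side means a side of a bipartite block. Let $R$ consist at first of the vertices that have a loop or lie in a non-bipartite block. As long as some side meets $R$ without being contained in it, choose a vertex of the intersection as the \emph{root} of that side, and add the side to $R$.

We claim that $R$ eventually contains every vertex. Otherwise, let $J$ consist of the vertices reachable from some fixed vertex outside the final $R$ by steps between two vertices of a common side. Then $J\cap R=\emptyset$, so $J$ has no loops and meets only bipartite blocks. The union of the bipartite blocks is bipartite, and any two vertices of $J$ are joined in it by a walk of even length. Hence $J$ spans no edge, and it meets each block in a full side or not at all. Thus $J$ is alternating, a contradiction.

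On each non-bipartite block, with its loops removed, take the circulation of Lemma~\ref{key}. On each $2$-connected bipartite block $\beta$ take the circulation $A_\beta$ of Lemma~\ref{ear}, where $s$ and $t$ are the roots of the two sides; for a side without a root, use any of its vertices. Let $A$ be the sum and let $Y\in\cY(K,A)$. By part~3 of Lemma~\ref{basic}, $Y_{ii}=0$ on the initial set $R$.

Consider a side $U$ of $\beta$ whose root $s$ satisfies $Y_{ss}=0$. If $v\in\ker A_\beta$, then $v\one_U\in\ker A_\beta$, because $\beta$ is bipartite. By \eqref{root}, a nonnegative $v\in\ker A_\beta$ with $v_s=0$ therefore vanishes on $U$. Apply this to column $s$ of $Y$, and then, by symmetry, to each column $i\in U$. We get $Y_{ii}=0$ on $U$. Following the growth of $R$, we find that $Y$ has zero diagonal, so $Y=0$.
\end{proof}

When there is an alternating set, one circulation is not enough. We then work on two scales: a first perturbation creates loops, and these are exchanged for new edges that carry a second circulation. The exchange is that of \citet{Peskun}, given for $R\subseteq V$ by
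\[
N_R=\one_R\one_R^T-|R|\diag(\one_R).
\]
This matrix is negative semidefinite, satisfies $N_R\one=0$, and equals $1$ on pairs of distinct vertices of $R$.

\begin{lem}\label{four}
Let $K$ be a connected induced subgraph of $G$ with at least two vertices and no bipartite branch. There is $c>0$ such that, for all small $\varepsilon>0$, some $P'$ with $P'-P=O(\varepsilon)$ satisfies $u^THu\ge c\,\varepsilon^4[u]_K^2$ for all $u$.
\end{lem}

\begin{proof}
Let $\beta_1,\dotsc,\beta_k$ be the non-bipartite end-blocks of $K$, with cut vertices $x_1,\dotsc,x_k$. If $K$ is a single non-bipartite block, take $k=1$, $\beta_1=K$ and any $x_1$. If it is a single bipartite block, take $k=0$. Delete from $K$ the vertices of each $\beta_l-x_l$, and call the remaining connected graph $K_0$. Let $R$ consist of the $x_l$ and of the vertices of $K_0$ that have a loop.

For every vertex $x$ of $K_0$, every component $D$ of $K_0-x$ meets $R$. Otherwise $D$ is a component of $K-x$ and has no loops. If $K$ is a single block, it must then be bipartite, and $(x,D)$ is a bipartite branch. If $K$ has several blocks, $D$ contains all non-cut vertices of some end-block. That block was not deleted, so it is bipartite and gives a bipartite branch. Both possibilities are excluded.

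Let $\beta_0$ be $K_0$ with all edges and loops on $R$ added. By the previous paragraph, $\beta_0$ has no cut vertex, and $|R|\ge2$ unless $\beta_0$ is a single vertex. It has an effective circulation $A_0$. Indeed, with at most two vertices it has no non-edges, and otherwise we apply \eqref{tworoot} with two vertices of $R$. Scale $A_0$ so that its entries are at most $\frac12$ in absolute value. For $l\ge1$ let $A_l$ be effective on $\beta_l$ with its loops removed, by Lemma~\ref{key}. Let $B_0,\dotsc,B_k$ be given by Lemma~\ref{dual}. For $l\ge1$ the diagonal of $B_l$ is positive on all of $\beta_l$.

The spaces of vectors with sum zero supported on $\beta_0,\dotsc,\beta_k$ are linearly independent, because $\beta_l$ meets the other pieces only in $x_l$ for $l\ge1$. So there is $\theta>0$ with $|\sum_lz_l|^2\ge\theta\sum_l|z_l|^2$ for vectors $z_l$ in these spaces. Put $a_l=\varepsilon$ for $l\ge1$ and $a_0=\eta\varepsilon^2$, where $\eta>0$ is a small constant, and define
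\[
A=\sum_{l=0}^ka_lA_l,\qquad B=a_0N_R+\theta\sum_{l=0}^ka_l^2B_l .
\]

For small $\varepsilon$, the matrix $Q+B+A$ is positive on the edges of $G$. On the non-edges $(i,j)$ of $G$ there are three cases.
\begin{itemize}
\item If $i=j\in R$, then $i$ is one of the $x_l$. The entry is $\varepsilon^2\big(\theta\sum_{l\ge1}(B_l)_{ii}-\eta(|R|-1)\big)+O(\varepsilon^4)$, which is positive if $\eta$ was chosen small enough.
\item If $i$ and $j$ are distinct vertices of $R$, the entry is at least $\frac12\eta\varepsilon^2+O(\varepsilon^4)$.
\item Otherwise $N_R$ and $A$ vanish at $(i,j)$, and every $B_l$ is nonnegative there.
\end{itemize}
Thus \eqref{dec} defines a competitor. Part~3 of Lemma~\ref{comp} and $N_R\le0$ give
\[
u^THu\ge\theta\sum_{l=0}^ka_l^2\Big(\tfrac12|A_lu|^2-u^TB_lu\Big)\ge c'\varepsilon^4\sum_{l=0}^k[u]_{\beta_l}^2
\]
for some $c'>0$. The last sum vanishes only when $u$ is constant on $K$, so it dominates a positive multiple of $[u]_K^2$.
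\end{proof}

\begin{thm}\label{T1}
For a reversible transition matrix $P$ with graph $G$, the following are equivalent.
\begin{enumerate}[1.]
\item There is one $P'$ such that $\nu(f,P')<\nu(f,P)$ for every nonconstant $f$.
\item For every nonconstant $f$ there is some $P'$ such that $\nu(f,P')<\nu(f,P)$.
\item $G$ has no bipartite branch.
\end{enumerate}
\end{thm}

\begin{proof}
The first statement implies the second, and the second implies the third by Lemma~\ref{branch}. Given the third, Lemma~\ref{four} with $K=G$ provides a $P'$ for which $H\ge0$ and $\ker H$ consists of the constants. Part~1 of Lemma~\ref{comp} gives the first statement.
\end{proof}

\begin{rmk}
Suppose that $P$ has zero diagonal. A competitor whose Dirichlet form dominates that of $P$, as in Theorem~4.4 of \citet{HM}, has $B\le0$ and $B_{ii}\ge0$, hence $B=0$. Then $\ker H=\ker A$, which contains a nonconstant vector when $n$ is even. So for even $n$, every $P'$ as in the first statement of Theorem~\ref{T1} has a reversible part that is worse than $P$ for some function.

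New transitions can also be unavoidable. Let $G$ consist of two triangles sharing an edge, without loops, and let $P'$ use only edges of $G$. For $u$ supported on the two non-adjacent vertices, $u^TBu=0$, and $Au=0$ is a single linear condition. Hence $u^THu=0$ for some nonconstant $u$, although $G$ has no bipartite branch.
\end{rmk}

If $G$ has a bipartite branch, then $\gamma$ is identically zero by Lemma~\ref{branch}. The next theorem covers all other graphs. The symbol $\asymp$ means equality up to positive constant factors as $\varepsilon\to0$.

\begin{thm}\label{T2}
If $G$ has no bipartite branch, then
\[
\gamma(\varepsilon)\asymp
\begin{cases}
\varepsilon&\text{if }\Lambda=V,\\
\varepsilon^2&\text{if }\Lambda\ne V\text{ and }G^+\text{ has no alternating set},\\
\varepsilon^4&\text{if }G^+\text{ has an alternating set}.
\end{cases}
\]
\end{thm}

\begin{proof}
We use the description \eqref{gain} of $\gamma$.

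\medskip\noindent\emph{Lower bounds.}
If $\Lambda=V$, take $A=0$ and $B=\varepsilon N_V$, so that $u^THu=\varepsilon n[u]_G^2$. If $G^+$ has no alternating set, Lemma~\ref{alt} gives an effective circulation $A_0$ on $G^+$, which we scale to have entries at most $\frac12$ in absolute value. Take $B_0$ from Lemma~\ref{dual} and put $A=\varepsilon A_0$ and $B=\varepsilon N_\Lambda+\varepsilon^2B_0$. For small $\varepsilon$ the matrix $Q+B+A$ is positive on the edges of $G$. It is at least $\frac12\varepsilon+O(\varepsilon^2)$ on the other edges of $G^+$, and it equals $\varepsilon^2(B_0)_{ij}>0$ on the non-edges of $G^+$. Part~3 of Lemma~\ref{comp} gives $u^THu\ge c\,\varepsilon^2[u]_G^2$. In the third case use Lemma~\ref{four}.

\medskip\noindent\emph{Upper bounds.}
Let $P'$ be within distance $\varepsilon$ of $P$, with $H\ge0$. All estimates below are uniform in $P'$. The first case follows from $H=O(\varepsilon)$. Nonnegativity of $P'$ gives
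\begin{equation}\label{nonedge}
|A_{ij}|\le B_{ij}\qquad\text{on the non-edges of }G .
\end{equation}
For $i\notin\Lambda$ we thus have $B_{ii}\ge0$ and $H_{ii}\le(A^TS^{-1}A)_{ii}=O(\varepsilon^2)$. This settles the second case. Since $H\ge0$, it also gives $H_{ij}=O(\varepsilon^2)$ for $i,j\notin\Lambda$. Using the definition of $H$ and then $B\one=0$, we obtain
\begin{equation}\label{small}
B_{ij}=O(\varepsilon^2)\quad(i,j\notin\Lambda),\qquad\sum_{j\in\Lambda}B_{ij}=O(\varepsilon^2)\quad(i\notin\Lambda).
\end{equation}

For the third case, let $J$ be an alternating set of $G^+$ that is minimal under inclusion. Put $u=\one_J$, which is not constant, and $a=|Au|$. By \eqref{nonedge} we have $u^TBu\ge0$, so
\begin{equation}\label{uHu}
u^THu=O(a^2).
\end{equation}
It remains to prove $a=O(\varepsilon^2)$.

For each unordered non-edge $ij$ of $G^+$ with $i\ne j$, fix a unit circulation $\Gamma_{ij}$ that goes from $i$ to $j$ and returns along a path of $G^+$. Then $A-\sum A_{ij}\Gamma_{ij}$ is a circulation on $G^+$, so it annihilates $u$. By \eqref{nonedge},
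\begin{equation}\label{sum}
a\le\sum B_{ij}\,|\Gamma_{ij}u| .
\end{equation}
In each term we may assume $i\notin\Lambda$. If $j\notin\Lambda$, the term is $O(\varepsilon^2)$ by \eqref{small}. The same holds if $j\in\Lambda$ and $i$ has no neighbor in $\Lambda$, since the sum in \eqref{small} then has nonnegative terms.

In the remaining terms, $j\in\Lambda$ and $i$ has a neighbor $k\in\Lambda$. Here we choose $\Gamma_{ij}$ to run around the triangle $i,j,k$. If $i\notin J$, then $\Gamma_{ij}u=0$. Suppose $i\in J$, and let $D$ be the component of $G^+-k$ containing $i$. If $D$ contained a vertex $k'\in\Lambda$, there would be a cycle through $i$ with two consecutive vertices $k',k$ outside $J$. So $D\cap\Lambda=\emptyset$. Every cycle that meets $D$ lies in $D\cup\{k\}$, so $J\cap D$ is alternating, and $J\subseteq D$ by minimality. Therefore $j$ has no neighbor in $J$. By \eqref{nonedge}, the Cauchy--Schwarz inequality for $H$, and \eqref{uHu},
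\[
B_{ij}\le u^TBe_j=(Au)^TS^{-1}Ae_j-u^THe_j\le O(a\varepsilon)+(u^THu)^{1/2}H_{jj}^{1/2}=O(a\sqrt\varepsilon).
\]
Now \eqref{sum} reads $a\le O(\varepsilon^2)+O(a\sqrt\varepsilon)$. Hence $a=O(\varepsilon^2)$, and $u^THu=O(\varepsilon^4)$.
\end{proof}

\begin{rmk}
The following loopless graphs illustrate the theorem, whatever the transition probabilities. Two triangles joined by an edge have $\gamma(\varepsilon)\asymp\varepsilon^2$, and two triangles joined by a longer path have $\gamma(\varepsilon)\asymp\varepsilon^4$. A square with triangles attached at two of its vertices has order $\varepsilon^2$ if these vertices are adjacent, and order $\varepsilon^4$ if they are opposite. With only one triangle attached, $\gamma$ is zero.
\end{rmk}

Finally, we return to graphs that may have bipartite branches. Let
\[
\cF=\{f\in\cN:\ \nu(f,P')=\nu(f,P)\text{ for every }P'\succeq P\}.
\]
Starting from $G_0=G$, repeatedly choose a bipartite branch $(x_l,C_l)$ of $G_{l-1}$ with $C_l$ minimal under inclusion, and put $G_l=G_{l-1}-C_l$. Stop at a graph $G_m$ that has no bipartite branch; it may be a single vertex. By minimality, $C_l\cup\{x_l\}$ induces a graph $\beta_l$ without a cut vertex. So each step removes one bipartite block.

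\begin{thm}\label{T3}
For every reversible $P$, the set $\cF$ is the linear span of the functions $f_D$ of Lemma~\ref{branch}, taken over the bipartite branches of $G$. Its dimension is the number $m$ of removed blocks.
\end{thm}

\begin{proof}
By part~1 of Lemma~\ref{comp}, $\cF$ is an intersection of linear spaces. It contains every $f_D$ by Lemma~\ref{branch}.

Let $D_l$ be the component of $G-x_l$ containing $C_l$. It is obtained from $C_l$ by reattaching blocks removed earlier, so $(x_l,D_l)$ is a bipartite branch of $G$. The function $\one_{O_{D_l}}$ vanishes on $G_l$ but not on $G_{l-1}$. These $m$ functions are therefore linearly independent modulo constants, and $f_{D_1},\dotsc,f_{D_m}$ are linearly independent.

It remains to show $\dim\cF\le m$. Let $f\in\cF$ and $g=Zf$. Then $g$ is constant on $G_m$. This is trivial for a single vertex, and otherwise follows from Lemmas~\ref{four} and~\ref{comp}. Taking $B=0$ and a small circulation $A$ in Lemma~\ref{comp}, we also see that every circulation on $G$ annihilates $g$. Two edges of $\beta_l$ with a common end lie on a cycle, so by \eqref{cycle} $g$ agrees at their other ends. Thus $g$ is constant on each side of $\beta_l$. Modulo constants, $g$ is determined by one number for each $\beta_l$, which gives the bound.
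\end{proof}

\begin{rmk}
For a tree with at most one loop, $m=n-1$ and $\cF=\cN$. This recovers the statement conjectured by \citet{CH} and proved by \citet{WC}. More generally, suppose that all removed blocks are single edges and $G_m$ has at least two vertices. The functions constant on $G_m$ then form a space of dimension $m$ modulo constants. So the single chain of Lemma~\ref{four}, with $K=G_m$, strictly improves every $f\in\cN\setminus\cF$.
\end{rmk}

\section{Conclusion}

A reversible chain can be strictly improved for all nonconstant functions at once exactly when its graph has no bipartite branch. Each such branch supplies a function for which the chain is already optimal, and these functions span the space that no uniformly better chain improves. Without such a branch, the best common gain from a perturbation of size $\varepsilon$ has order $\varepsilon$, $\varepsilon^2$ or $\varepsilon^4$, according to the graph. The constants in these estimates depend on the chain, and the improved chains may use transitions between distant states. We have not studied how the constants behave as the state space grows, or how few new transitions suffice.

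\section*{Reference}
\begingroup
\renewcommand{\section}[2]{}
\endgroup

\end{document}
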